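\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\textsc{a}}
\newcommand{\B}{\textsc{b}}
\newcommand{\T}{\top}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hb}{\hat\beta}
\newcommand{\ob}{\check\beta_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf How Many Rounds Does\\ Additive-Effect Assisted Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two learners, Alice and Bob, hold different covariates of the same $n$ subjects. They want the accuracy of the oracle estimator fitted to their pooled data, while sending about $n$ numbers per round. Zhang, Yang and Ding proved that order $\log n$ rounds suffice in fixed dimension, given a suitable initial value. We show that two rounds suffice in their setting, with no requirement on an initial value, and we determine the optimal number of rounds when the dimension $p$ grows. For smooth convex losses, $k$ rounds bring the estimator within squared distance $O_p\{(p^2/n)^k\}$ of the oracle. Our main result is a converse for Gaussian linear regression that applies to every protocol: $k$ rounds of $B$-bit messages leave a worst-case mean squared error of at least $c_k\min(1,p^2/B)^k$. For $p\asymp n^\alpha$ and messages of nearly linear length, the least number of rounds that attains the oracle rate is therefore exactly $\lceil(1-\alpha)/(1-2\alpha)\rceil$ when $0<\alpha<1/2$. It is of order $\log n$ when $1/2<\alpha<1$.
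\end{abstract}

\noindent\textbf{Keywords:} assisted learning, additive effects, M-estimation, round complexity, vertically partitioned data

\section{Introduction}

Organizations often record different variables on the same individuals. A hospital and a laboratory, for example, may each hold part of a patient's record. In assisted learning \citep{xian}, a learner Alice (\A) improves her model by exchanging statistics with another learner Bob (\B). Local computation is cheap, but each exchange costs time, bandwidth or a fee. The number of transmission rounds is thus the main measure of cost.

\citet{zyd} studied this problem for losses that depend on the sum of the two learners' linear effects. In their additive-effect assisted learning (AE-AL) procedure, the learners take turns refitting their own coefficients and sending the $n$ fitted values. Their main training result, Theorem~2, assumes a fixed dimension and an initial value in a neighborhood of the population minimizer. It bounds the distance to the pooled, or oracle, estimator after $k$ rounds by $q_2q_1^k$, for constants $q_1<1$ and $q_2$. The oracle's limit distribution follows once $k\ge q_3\log n$. A similar algorithm was proposed by \citet{kesteren}. For the feature-distributed lasso, \citet{chen} also reach the optimal rate in $O(\log n)$ rounds.

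Several lower bounds are known for data split by variables. \citet{hadar} found the number of bits needed to estimate one correlation, and \citet{rahmani} treated covariance matrices. \citet{chen} proved that order $n\log n$ bits per machine are needed in their sparse regression setting. \citet{auddy} separated interactive from non-interactive regression under differential privacy. These results concern total communication or privacy, and to our knowledge they leave two questions open.
\begin{enumerate}
\item With messages of the size used by AE-AL, must the number of rounds grow with $n$?
\item What is the least number of rounds over all protocols, and how does it depend on the dimension $p$?
\end{enumerate}
We answer them as follows.
\begin{itemize}
\item[(R1)] \textbf{Faster training.} Bob first sends a sketch of a small share of the rows, which Alice uses to precondition all later updates. In the setting of \citet{zyd}, the constant $q_1$ is replaced by a sequence tending to zero, the requirement on the initial value disappears, and two rounds give the oracle's limit distribution (Theorem~\ref{thm:fixed}). In growing dimension, each round multiplies the error by $O_p(p/\sqrt n)$ (Theorem~\ref{thm:grow}).
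\item[(R2)] \textbf{The optimal number of rounds.} In Gaussian linear regression, no protocol with a fixed number of rounds of this size improves the resulting risk by more than logarithmic factors (Theorem~\ref{thm:lower}). For $p\asymp n^\alpha$, the oracle rate takes exactly two rounds if $0<\alpha\le1/3$, three if $1/3<\alpha\le2/5$, four if $2/5<\alpha\le3/7$, and so on. For $1/2<\alpha<1$ it takes order $\log n$ rounds (Corollary~\ref{cor:rounds}).
\end{itemize}
The update in (R1) adapts a known device from learning with data split by subjects; see Section~\ref{sec:compare}. The main technical contribution is the lower bound in (R2).

Section~\ref{sec:train} presents the training method and its guarantees. Section~\ref{sec:linear} establishes optimality for linear models, and Section~\ref{sec:conclude} lists what remains open. All proofs are in the appendices.

\section{Assisted Training with a Pilot Sketch}\label{sec:train}

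We use the model of \citet{zyd}. The pairs $(y_i,x_i)$, $i\le n$, are independent copies of $(Y,X)$, where $X=(X^{(a)},X^{(b)},X^{(c)})\in\R^p$. Alice observes $X^{(\A)}=(X^{(a)},X^{(c)})\in\R^{p_\A}$ and Bob observes $X^{(\B)}=(X^{(b)},X^{(c)})\in\R^{p_\B}$. The shared part $X^{(c)}$ may be empty, and neither learner needs to know which covariates are shared. Both know the responses. Their design matrices are $\mathbf X^{(\A)}$ and $\mathbf X^{(\B)}$.

For a loss $m(y,\nu)$, with derivatives $m'$ and $m''$ in $\nu$, put
\[
M_N(\beta)=\frac1N\sum_{i=1}^N m(y_i,x_i^\T\beta),\qquad M_*(\beta)=\E\, m(Y,X^\T\beta).
\]
The oracle estimator $\ob$ minimizes $M_n$, and $\beta_*$ minimizes $M_*$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Training Algorithm}

The learners agree on a pilot size $s\le n$. Bob chooses an invertible $p_\B\times p_\B$ matrix $\Gamma$ and keeps it to himself. A coefficient vector $\eta=(a,b)\in\R^{p_\A+p_\B}$ gives the fitted values $\mathbf X^{(\A)}a+\mathbf X^{(\B)}\Gamma b$. Their $i$th entry is $x_i^\T T\eta$ for a $p\times(p_\A+p_\B)$ matrix $T$ of rank $p$, which neither learner needs to know.

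\medskip
\noindent\textbf{Round 1.} Bob sends the first $s$ rows of $\mathbf X^{(\B)}\Gamma$. Alice computes any minimizer $\eta_1=(a_1,b_1)$ of $\eta\mapsto M_s(T\eta)$, and the Hessian $\widetilde H$ of this function at $\eta_1$. She sends $b_1$ and $\mathbf X^{(\A)}a_1$.

\medskip
\noindent\textbf{Round $k+1$.} Let $g_k$ be the gradient of $\eta\mapsto M_n(T\eta)$ at $\eta_k$. Bob knows the fitted values, so he can compute the $b$-block of $g_k$. He sends it together with $\mathbf X^{(\B)}\Gamma b_k$. Alice computes the $a$-block and sets $\eta_{k+1}=\eta_k-\widetilde H^+g_k$, where $\widetilde H^+$ is the Moore--Penrose inverse. She sends $b_{k+1}$ and $\mathbf X^{(\A)}a_{k+1}$.

\medskip
After $k$ rounds, Alice holds $a_k$ and Bob holds $\Gamma b_k$. They predict for a new subject by adding their two linear effects, as in AE-AL. Their joint estimator is $\hb^{(k)}=T\eta_k$. When $s\le n/p_\B$, every message has at most $n+p_\B$ numbers.

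We first keep $p$ and the distribution fixed.

\begin{condition}\label{c:convex}
The function $m(y,\cdot)$ is convex and twice continuously differentiable. The function $M_*$ is twice differentiable near $\beta_*$, $\nabla M_*(\beta_*)=0$, and $\nabla^2M_*(\beta_*)$ is positive definite.
\end{condition}

\begin{condition}\label{c:unif}
On some ball centered at $\beta_*$, $\nabla M_n$ and $\nabla^2M_n$ converge uniformly in probability to $\nabla M_*$ and $\nabla^2M_*$.
\end{condition}

\begin{condition}\label{c:normal}
$\sqrt n(\ob-\beta_*)\to_d\mathcal N(0,\Sigma)$.
\end{condition}

These conditions are contained in Conditions 2, 6, 7, 9 and 10 of \citet{zyd}, except that we state the continuity of $m''$ explicitly. Their proof also uses continuity of the Hessian, in their Lemma~2.

\begin{theorem}\label{thm:fixed}
Assume Conditions~\ref{c:convex} and \ref{c:unif}, and let $s=s_n\to\infty$.
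\begin{itemize}
\item[(1)] There is a sequence $q_n\to0$ such that, with probability tending to one, $\ob$ and all $\hb^{(k)}$ exist uniquely and $\|\hb^{(k)}-\ob\|\le q_n^k$ for every $k\ge1$.
\item[(2)] If Condition~\ref{c:normal} also holds and $\liminf s/n>0$, then $\sup_{k\ge2}\|\hb^{(k)}-\ob\|=o_p(n^{-1/2})$. In particular, $\sqrt n(\hb^{(2)}-\beta_*)\to_d\mathcal N(0,\Sigma)$.
\end{itemize}
\end{theorem}

Thus two rounds suffice for every fixed dimension, and the pilot may be an arbitrarily small fixed share of the subjects. We next let $p$ and the distribution change with $n$.

\begin{condition}\label{c:grow}
For a constant $K$:
(i) $\E\exp\{(u^\T X)^2/K^2\}\le2$ for every unit vector $u$;
(ii) $0\le m''\le K$, and $m''(y,\cdot)$ is $K$-Lipschitz;
(iii) the vector $m'(Y,X^\T\beta_*)X$ has mean zero and expected squared norm at most $Kp$;
(iv) $H_*=\E\{m''(Y,X^\T\beta_*)XX^\T\}\succeq I/K$.
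\end{condition}

Part (ii) holds for the squared, logistic, log-cosh and pseudo-Huber losses. The model need not be correctly specified.

\begin{theorem}\label{thm:grow}
Assume Condition~\ref{c:grow}. For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $K$ and $\varepsilon$, with the following property. If $Cp\le s\le n$, then with probability at least $1-\varepsilon$, $\ob$ and all $\hb^{(k)}$ exist uniquely and
\[
\|\hb^{(k)}-\ob\|^2\le(Cp/s)^k\qquad\text{for every }k\ge1.
\]
\end{theorem}

Take $s=\lfloor n/p\rfloor$ and fix $k$. The distance to the oracle is $o_p(\sqrt{p/n})$ if $p^{2k-1}=o(n^{k-1})$. It is $o_p(n^{-1/2})$ if $p^{2k}=o(n^{k-1})$, and then every unit linear contrast inherits any root-$n$ limit law of the oracle. For fixed $p$, Theorem~\ref{thm:grow} extends Theorem~\ref{thm:fixed}(2) to all pilots with $s/\sqrt n\to\infty$.

\subsection{Comparison with Other Training Methods}\label{sec:compare}

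A change of algorithm is necessary for these results. Consider least squares with one covariate per learner, and let $\hat\rho$ be the cosine of the angle between the two columns. Each AE-AL round multiplies the error in Bob's coefficient by exactly $\hat\rho^2$. When the population cosine and Bob's population coefficient are nonzero, AE-AL therefore needs order $\log n$ rounds.

Combining a subsample Hessian with a full-sample gradient is standard when the data are split by subjects \citep{shamir,jordan,fan}. \citet{wang} use a pooled pilot sample followed by one Newton step in that setting. Here no learner owns a complete subsample, so the pilot has to be paid for out of the message budget. A budget of $n$ numbers buys about $n/p$ rows, which explains the factor $p^2/n$.

Our first message has the form of the screening sketch of \citet{zyd}, with $p_\B$ columns and restricted to a subset of the rows. It reveals those rows up to an unknown linear map. For every other subject, a two-round run sends one fitted value from Bob, whereas AE-AL sends one in each of its rounds. Neither training method has a formal privacy guarantee. For least squares, the next section gives a variant whose pilot contains at most one entry per subject.

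\section{Linear Models}\label{sec:linear}

Let $p$ be even, let $p_\A=p_\B=p/2$, and suppose that no covariates are shared. Let $\mathcal P_p$ be the set of centered Gaussian laws of $(Y,X)$ for which
\[
\tfrac12I\preceq\Sigma_X\preceq\tfrac32I,\qquad \|\beta_*\|\le1,\qquad \tfrac12\le\sigma^2\le1,
\]
where $\Sigma_X=\Cov(X)$, $\E(Y\mid X)=X^\T\beta_*$ and $\sigma^2=\mathrm{Var}(Y\mid X)$. With $m(y,\nu)=(y-\nu)^2/2$, these laws satisfy Condition~\ref{c:grow} with an absolute constant $K$. For $n\ge2p+2$, the oracle risk is
\begin{equation}\label{eq:oracle}
\E\|\ob-\beta_*\|^2=\frac{\sigma^2\tr(\Sigma_X^{-1})}{n-p-1}\asymp\frac pn .
\end{equation}

A \emph{$(k,B)$-protocol} has $k$ rounds, each consisting of a $B$-bit message from Bob followed by a $B$-bit message from Alice. A message may be any measurable function of the sender's covariates, the responses, the earlier messages, and shared or private randomness. At the end, each learner estimates their own block of $\beta_*$ from everything they have seen. By the symmetry of $\mathcal P_p$, it does not matter who speaks first. Define
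\[
\mathcal R_k(n,p,B)=\inf_{(k,B)\text{-protocols}}\ \sup_{P\in\mathcal P_p}\E_P\|\hb-\beta_*\|^2 .
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $n,k,B\ge1$ and all even $p\ge C^k$,
\[
\mathcal R_k(n,p,B)\ \ge\ C^{-k}\min\Bigl\{1,\frac{p^2}{C^kB}\Bigr\}^k .
\]
\end{theorem}

Since $\Sigma_X\succeq I/2$, half of this bound also holds for the excess prediction error.

To match the bound we need a protocol with finite messages. Let $p\asymp n^\alpha$ with $0<\alpha<1$. Starting from $\hb^{(0)}=0$, the learners exchange fitted values and gradient blocks as in Section~\ref{sec:train}, with $\Gamma=I$. In round $j$, Alice computes
\begin{equation}\label{eq:ls}
\hb^{(j)}=\hb^{(j-1)}-H^{-1}\nabla M_n(\hb^{(j-1)}).
\end{equation}
If $\alpha\ge1/2$, she takes $H=I$. If $\alpha<1/2$, fix disjoint groups $I_1,\dots,I_{p_\B}$ of $s=\lfloor n/p\rfloor$ subjects each. Bob adds to his first message his diagonal block of $\hat\Sigma=n^{-1}\sum_ix_ix_i^\T$, and the single entry $x^{(\B)}_{il}$ for each $l$ and $i\in I_l$. Alice forms the symmetric matrix $H$ that has the diagonal blocks of $\hat\Sigma$, and whose upper right block has $l$th column $s^{-1}\sum_{i\in I_l}x_i^{(\A)}x_{il}^{(\B)}$. She replaces $H$ by $I$ if it is singular.

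In the last round, Alice projects the iterate onto the unit ball before sending Bob his block. All iterates and transmitted numbers are clipped to $[-n,n]$ and rounded to multiples of $n^{-3}$.

\begin{proposition}\label{prop:bits}
There is an absolute constant $C$ with the following property. Put $q=Cp/\sqrt n$ if $\alpha<1/2$, and $q=2/3$ otherwise. For all large $n$, every message above has at most $10n\log_2n$ bits. For every $k\ge1$ and $P\in\mathcal P_p$, the $k$-round output satisfies
\[
\bigl(\E\|\hb-\beta_*\|^2\bigr)^{1/2}\le\bigl(\E\|\ob-\beta_*\|^2\bigr)^{1/2}+C(q^k+n^{-2}).
\]
\end{proposition}

Call a protocol \emph{oracle efficient} if its risk is at most $1+o(1)$ times the oracle risk, uniformly over $\mathcal P_p$.

\begin{corollary}\label{cor:rounds}
Let $p\asymp n^\alpha$ and $10n\log_2n\le B\le n(\log n)^{O(1)}$.
\begin{itemize}
\item[(1)] Let $0<\alpha<1/2$ and fix $k$. Then
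\[
\mathcal R_k(n,p,B)=O(p/n)\quad\text{if and only if}\quad k\ge\frac{1-\alpha}{1-2\alpha}.
\]
If the inequality is strict, the protocol above is oracle efficient. If the inequality fails, $\mathcal R_k$ equals $(p^2/n)^k$ up to powers of $\log n$.
\item[(2)] Let $1/2<\alpha<1$. There is $c>0$ such that $\mathcal R_k/(p/n)\to\infty$ whenever $k\le c\log n$. The protocol above is oracle efficient with $k=\lceil3\log n\rceil$.
\item[(3)] For $\alpha=1/2$, part (2) holds with $c\sqrt{\log n}$ in place of $c\log n$.
\end{itemize}
\end{corollary}

The proof of Theorem~\ref{thm:lower} hides a product $G_k\cdots G_1v_0$ in $\beta_*$, where each $G_j$ is, up to scale, a cross-covariance between the two learners. We show that one round can advance this product by only one factor. This is a statistical analogue of pointer chasing \citep{nisan}. The difficulty is that Alice may learn the current vector $v$ in the middle of a round and tailor her reply to it. The exact count requires showing that this reply does not teach Bob $G_jv$. We resample the part of Alice's data that determines $v$, which produces many directions, each with its own reply. Lemma~\ref{lem:basis} then bounds the information in all these directions at once.

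Several ingredients come from earlier work. The conditioning used to separate the factors is standard in direct-sum arguments \citep{braverman}. Removing a known correlation by means of a common Gaussian component follows \citet{hadar}. Lemma~\ref{lem:basis} is an asymmetric matrix form of the principle that an inner product stays dispersed on a large rectangle \citep{chakrabarti,vidick}; a related inner-product bound is used by \citet{chen}. Fisher information was used for communication bounds by \citet{barnes}, and was combined with logarithmic Sobolev inequalities by \citet{aras}.

\section{Concluding Remarks}\label{sec:conclude}

With messages of about $n$ numbers, the round complexity of assisted linear regression changes at $p=\sqrt n$. For polynomially smaller dimensions it is an explicit constant, and for polynomially larger dimensions it is of order $\log n$.

Three questions remain. At $p\asymp\sqrt n$, our bounds of order $\sqrt{\log n}$ and $\log n$ do not meet. When $(1-\alpha)/(1-2\alpha)$ is an integer, we know the least number of rounds for the oracle rate, but oracle efficiency may take one more. Finally, Theorem~\ref{thm:lower} concerns the squared loss, and we have not proved its counterpart for a given nonquadratic loss such as the logistic loss.

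\appendix

\section{Organization of the Appendices and Standard Facts}

Appendix~\ref{app:upper} proves Theorems~\ref{thm:fixed} and \ref{thm:grow}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{app:bits} proves Proposition~\ref{prop:bits} and Corollary~\ref{cor:rounds}. Information is measured in nats. Besides the chain rule, data processing and the maximum entropy property of the Gaussian law, we use the following facts.
\begin{itemize}
\item[(F1)] If $W_i$ are independent with sub-exponential norms at most $\kappa$, and $a$ is a fixed vector, then $|\sum_ia_i(W_i-\E W_i)|\le C\kappa(\|a\|\sqrt t+\|a\|_\infty t)$ with probability at least $1-2e^{-t}$. The unit sphere and the unit ball of $\R^p$ have $\epsilon$-nets of size at most $(1+2/\epsilon)^p$. The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two spheres \citep[Sections 2.8, 4.2 and 4.4]{vershynin}.
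\item[(F2)] A $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries has expected operator norm at most $2$ \citep[Theorem 7.3.1]{vershynin}.
\item[(F3)] For probability measures $\mu,\mu'$, we have $\int f\,d\mu\le\KL(\mu\|\mu')+\log\int e^f\,d\mu'$ (the Donsker--Varadhan inequality).
\item[(F4)] Let $\gamma=\mathcal N(0,I_d/d)$. If $\mu$ has density $f$ with respect to $\gamma$, and $\sqrt f$ is smooth with compact support, then $\KL(\mu\|\gamma)\le(2d)^{-1}\int\|\nabla\log f\|^2d\mu$ \citep{gross}.
\end{itemize}

\section{Proofs of Theorems~\ref{thm:fixed} and \ref{thm:grow}}\label{app:upper}

We first prove a contraction bound for a fixed dataset, and then verify its hypotheses in the two settings.

\subsection{Convergence for a fixed dataset}

\begin{lemma}[Contraction]\label{lem:contract}
Let $M_s$ and $M_n$ be convex and twice continuously differentiable. Let $H_*\succeq\mu I$ with $\mu>0$, let $\rho>0$, and let $0<q\le1/2$. Suppose that for $N\in\{s,n\}$,
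\[
\|\nabla M_N(\beta_*)\|\le\frac{\mu\rho}8,\qquad
\sup_{\|\beta-\beta_*\|\le\rho}\|\nabla^2M_N(\beta)-H_*\|\le\frac{\mu q}4 .
\]
Then $\ob$ and all $\hb^{(k)}$ exist uniquely, $\hb^{(1)}$ minimizes $M_s$, and
\[
\|\hb^{(k)}-\ob\|\le q^{k-1}\|\hb^{(1)}-\ob\|\le q^{k-1}\rho/2 .
\]
\end{lemma}

\begin{proof}
On the ball of radius $\rho$ about $\beta_*$ we have $\nabla^2M_N\succeq\mu I/2$. On its boundary, $M_N(\beta)-M_N(\beta_*)\ge-\mu\rho^2/8+\mu\rho^2/4>0$. By convexity, $M_N$ has a unique global minimizer, and it lies in the ball. Its distance from $\beta_*$ is at most $2\|\nabla M_N(\beta_*)\|/\mu\le\rho/4$. Since $T$ is onto, $\hb^{(1)}$ is the minimizer of $M_s$. Hence $\|\hb^{(1)}-\ob\|\le\rho/2$.

Put $H=\nabla^2M_s(\hb^{(1)})$, so that $\widetilde H=T^\T HT$. The matrix $H^{1/2}T\widetilde H^+T^\T H^{1/2}$ is the projection onto the range of $H^{1/2}T$, which is $\R^p$. Thus $T\widetilde H^+T^\T=H^{-1}$ and
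\[
\hb^{(k+1)}=\hb^{(k)}-H^{-1}\nabla M_n(\hb^{(k)}).
\]
Writing $e_k=\hb^{(k)}-\ob$ and using $\nabla M_n(\ob)=0$, we get
\[
e_{k+1}=H^{-1}\int_0^1\{H-\nabla^2M_n(\ob+te_k)\}\,dt\;e_k .
\]
If $\|e_k\|\le\rho/2$, the segment of integration lies in the ball, so $\|e_{k+1}\|\le(2/\mu)(\mu q/2)\|e_k\|=q\|e_k\|$. Induction completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $H_*=\nabla^2M_*(\beta_*)$, with smallest eigenvalue $\mu$. Near $\beta_*$, the function $\nabla^2M_*$ is continuous, since it is a uniform limit of continuous functions. Fix $q\in(0,1/2]$. Choose $\rho\le q$ so small that Condition~\ref{c:unif} holds on the ball of radius $\rho$ and $\|\nabla^2M_*-H_*\|\le\mu q/8$ there. The hypotheses of Lemma~\ref{lem:contract} then hold with probability tending to one, and they give
\begin{equation}\label{eq:qn}
\|\hb^{(k)}-\ob\|\le q^{k-1}\|\hb^{(1)}-\ob\|\le q^k\qquad(k\ge1).
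\end{equation}
As this is true for each fixed $q$, it is true along some sequence $q_n\to0$. This proves (1).

For (2), $\hb^{(1)}$ is the oracle estimator for sample size $s$. Condition~\ref{c:normal} gives $\|\hb^{(1)}-\ob\|=O_p(s^{-1/2})=O_p(n^{-1/2})$. Now apply the first inequality in \eqref{eq:qn} with $q=q_n$. \qed

\subsection{Proof of Theorem~\ref{thm:grow}}

In this subsection, constants depend only on $K$ and $\varepsilon$.

\begin{lemma}[Uniform control of the Hessian]\label{lem:hess}
Assume Condition~\ref{c:grow} and $N\ge p$. With probability at least $1-\varepsilon/4$,
\[
\|\nabla^2M_N(\beta_*+h)-H_*\|\le C\bigl(\sqrt{p/N}+\|h\|\bigr)\qquad\text{for all }h\in\R^p .
\]
\end{lemma}

\begin{proof}
For $h=0$, the bound holds with probability at least $1-\varepsilon/8$ by (F1), with $t$ a large multiple of $p$.

For a set $S$ of $l$ indices and a unit vector $u$, Markov's inequality shows that $\sum_{i\in S}(x_i^\T u)^2>K^2t$ has probability at most $2^le^{-t}$. For $p\le l\le N$, take $t=C'l\log(eN/l)$. Apply a union bound over $l$, over the at most $(eN/l)^l$ sets, and over a $1/2$-net of size at most $5^p\le5^l$. The total failure probability is at most $\sum_{l\ge1}e^{-(C'-4)l}\le\varepsilon/8$ for large $C'$. Passing from the net to the sphere costs a factor $4$. Hence
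\begin{equation}\label{eq:top}
\sum_{i\in S}(x_i^\T u)^2\le C|S|\log(eN/|S|)\qquad\text{for all unit $u$ and all $S$ with }|S|\ge p .
\end{equation}
By Condition~\ref{c:grow}(ii),
\[
\bigl|u^\T\{\nabla^2M_N(\beta_*+h)-\nabla^2M_N(\beta_*)\}u\bigr|\le\frac KN\sum_{i=1}^N\min(1,|x_i^\T h|)\,(x_i^\T u)^2 .
\]
Order the indices by decreasing $(x_i^\T u)^2$. By \eqref{eq:top}, the first $p$ contribute at most $C(p/N)\log(eN/p)\le C\sqrt{p/N}$. For $l>p$, the $l$th value of $(x_i^\T u)^2$ is at most $C\log(eN/l)$. Moreover, $N^{-1}\sum_l\log^2(eN/l)\le5$, and \eqref{eq:top} gives $N^{-1}\sum_i(x_i^\T h)^2\le C\|h\|^2$. By the Cauchy--Schwarz inequality, the remaining indices contribute at most $C\|h\|$.
\end{proof}

Condition~\ref{c:grow}(iii) gives $\E\|\nabla M_N(\beta_*)\|^2\le Kp/N$. Apply Markov's inequality and Lemma~\ref{lem:hess} for $N=s$ and $N=n$. With probability at least $1-\varepsilon$, the two displayed hypotheses of Lemma~\ref{lem:contract} hold with $\mu=1/K$, $\rho=C_1\sqrt{p/s}$ and $q=C_2\sqrt{p/s}$, for constants $C_2\ge C_1\ge1$. If $s\ge4C_2^2p$, then $q\le1/2$, and so $\|\hb^{(k)}-\ob\|\le q^k$ for all $k$. Take $C=4C_2^2$. \qed

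\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Section~\ref{app:chain} states a lower bound for estimating a product of random matrices and a vector. Section~\ref{app:tools} gives three lemmas. Section~\ref{app:round} uses them to bound the progress made in one round and to prove that lower bound. Section~\ref{app:reduce} embeds the product in a regression problem.

\subsection{The chain problem}\label{app:chain}

Fix $d\ge8$ and $0<r\le1/16$. Let $\gamma=\mathcal N(0,I_d/d)$, let $\omega$ be the uniform law on the unit sphere of $\R^d$, and let $\phi$ be the law of a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries.

Choose a smooth function $\chi:\R^{d\times d}\to[0,1]$ with $\|\nabla\chi\|_F\le1$ that equals $1$ on $\{\|G\|\le4\}$ and vanishes on $\{\|G\|\ge8\}$. One is obtained by mollifying a piecewise linear function of $\|G\|$. Let $\pi$ be the probability law proportional to $\chi^2\phi$. By (F2) and Markov's inequality, $\int\chi^2d\phi\ge1/2$. Therefore
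\begin{equation}\label{eq:prior}
\pi\le2\phi,\qquad\int\|\nabla\log\chi^2\|_F^2\,d\pi\le8 .
\end{equation}

Draw $v_0\sim\omega$ and $k$ \emph{links} $(G_j,U_j,V_j)$, all independently. In each link $G_j\sim\pi$. Given $G_j$, the $n\times d$ matrices $U_j$ and $V_j$ are such that the rows of $(U_j,V_j)$ are independent $\mathcal N(0,\Omega(G_j))$ vectors, where
\[
\Omega(G)=\begin{pmatrix}I&rG\\rG^\T&I\end{pmatrix},\qquad \tfrac12I\preceq\Omega(G_j)\preceq\tfrac32I .
\]
Alice receives $(v_0,U_1,\dots,U_k)$ and Bob receives $(V_1,\dots,V_k)$. Put $v_j=G_jv_{j-1}$. The learners run a deterministic protocol with messages $\mathsf b_1,\mathsf a_1,\dots,\mathsf b_k,\mathsf a_k$, sent alternately by Bob and Alice. Suppose the full transcript takes at most $e^\Lambda$ values.

\begin{proposition}[Chain lower bound]\label{prop:chain}
If $24\cdot400^k(1+r\sqrt\Lambda)\le d$, then every function $\hat v$ of the transcript satisfies $\E\|\hat v-v_k\|^2\ge9^{-k}$.
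\end{proposition}

For a random unit vector $\xi$ and a random element $W$, write
\[
D(\xi\mid W)=\E\,\KL(P_{\xi\mid W}\|\omega).
\]
By convexity, $D(\xi\mid W)\le D(\xi\mid W')$ whenever $W$ is a function of $W'$. We also use the \emph{rectangle property}: the event that a prefix of the transcript has a given value is the intersection of an event about Alice's input and an event about Bob's input.

\subsection{Three lemmas}\label{app:tools}

\begin{lemma}[Information summed over a basis]\label{lem:basis}
Let $U,V$ be independent $n\times d$ matrices of independent standard normal entries. Let $F,Q_1,\dots,Q_d$ be random elements such that, given $F$, the matrix $V$ is independent of $(U,Q_1,\dots,Q_d)$. Let $\mathbf u=(u_1,\dots,u_d)$ be a random orthonormal basis of $\R^d$ that is a function of $Q_i$ for each $i$. Then
\[
\sum_{i=1}^d\E\bigl\|\E(U^\T Vu_i\mid F,Q_i,V)\bigr\|^2\le2\sum_{i=1}^dI(U;F,Q_i)+2d\,I(V;F).
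\]
\end{lemma}

\begin{proof}
Assume that the right side is finite. Let $\zeta_l$ be column $l$ of $U$, and let $z_i=Vu_i$. Put
\[
S_{il}=\Cov(\zeta_l\mid F,Q_i),\qquad S'_i=\E(z_iz_i^\T\mid F,Q_i)=\E(z_iz_i^\T\mid F,\mathbf u).
\]
Given $(F,Q_i)$, the matrices $U$ and $V$ are independent. So the variance of $\zeta_l^\T z_i$ given $(F,Q_i,V)$ is $z_i^\T S_{il}z_i$, and
\begin{equation}\label{eq:var}
\E(\zeta_l^\T z_i)^2=\E\bigl[\{\E(\zeta_l^\T z_i\mid F,Q_i,V)\}^2\bigr]+\E\tr(S_{il}S'_i).
\end{equation}
Because $\mathbf u$ is a complete orthonormal basis, the left sides sum over $i,l$ to $\E\|U^\T V\|_F^2=nd^2$. Applying $\lambda\ge1+\log\lambda$ to the eigenvalues of $S_{il}S'_i$ gives
\[
\tr(S_{il}S'_i)\ge n+\log\det S_{il}+\log\det S'_i .
\]
Let $h$ denote differential entropy. Subadditivity and the Gaussian maximum entropy bound give
\begin{align*}
\sum_l\E\log\det S_{il}&\ge2h(U\mid F,Q_i)-2h(U)=-2I(U;F,Q_i),\\
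\sum_i\E\log\det S'_i&\ge2h(V\mid F,\mathbf u)-2h(V)=-2I(V;F).
\end{align*}
The second line uses that $(z_1,\dots,z_d)$ is an orthogonal transform of $V$ given $\mathbf u$, and that $V$ is independent of $\mathbf u$ given $F$. Now sum \eqref{eq:var} over $i,l$. The terms $nd^2$ cancel, and the claim follows.
\end{proof}

\begin{lemma}[Distance from a known subspace]\label{lem:dist}
Let $J$ be an integer with $1\le J\le d/8$. If $\mathcal S$ is a subspace of dimension at most $J$ determined by $W$, then
\[
d\,\E\log\{1/\dist(\xi,\mathcal S)\}\le2D(\xi\mid W)+3J .
\]
\end{lemma}

\begin{proof}
Condition on $W$, and enlarge $\mathcal S$ to dimension $2J$, which can only decrease the distance. Under $\omega$, the squared distance has the $\mathrm{Beta}(d/2-J,J)$ law. Hence
\[
\int\dist(x,\mathcal S)^{-d/2}\,\omega(dx)=\prod_{a=1}^J\frac{d/2-a}{d/4-a}\le3^J .
\]
Apply (F3) to $f(x)=(d/2)\log\{1/\dist(x,\mathcal S)\}$, and average over $W$.
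\end{proof}

\begin{lemma}[Affine images]\label{lem:affine}
For a bounded random vector $g\in\R^d$ and fixed $t\in(0,1]$ and $b\in\R^d$,
\[
\KL(P_{tg+b}\|\gamma)\le2\KL(P_g\|\gamma)+d\log(1/t)+d\|b\|^2 .
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite. A change of variables gives
\[
\KL(P_{tg+b}\|\gamma)=\KL(P_g\|\gamma)+d\log(1/t)+\tfrac d2\E(\|tg+b\|^2-\|g\|^2).
\]
The last expectation is at most $2t\,b^\T\E g+\|b\|^2\le\|\E g\|^2+2\|b\|^2$. Finally, (F3) with $f(x)=d\,x^\T\E g$ gives $\frac d2\|\E g\|^2\le\KL(P_g\|\gamma)$.
\end{proof}

\subsection{The progress made in one round}\label{app:round}

For $j\le k$, let $\Pi_j$ be the transcript up to and including $\mathsf b_j$. Let $\Pi_{k+1}$ be the full transcript. For $0\le j\le k$, put
\[
\xi_j=v_j/\|v_j\|,\qquad W_j=(\Pi_{j+1},V_{\le j},U_{>j}),\qquad D_j=D(\xi_j\mid W_j).
\]
The matrices $G_j$ are almost surely invertible, so $\xi_j$ is well defined. Since $W_0$ is independent of $v_0$, we have $D_0=0$.

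\begin{lemma}[One round]\label{lem:round}
For $1\le j\le k$ and every integer $J$ with $1\le J\le d/8$,
\[
D_j\le400\,(D_{j-1}+J+r^2\Lambda/J).
\]
\end{lemma}

\begin{proof}
Assume $D_{j-1}<\infty$. Write $G=G_j$ and $W=W_{j-1}=(\Pi_j,V_{<j},U_{\ge j})$. Let $O=(V_{<j},V_{>j},U_{>j})$, which is independent of link $j$.

\medskip
\noindent\emph{Step 1: resampling.}
Let $\Theta=(v_0,G_{<j},U_{<j})$. Given $(V_{<j},U_{\ge j})$, the variables $\Theta$ and $(G_{\ge j},V_{\ge j})$ are independent. By the rectangle property, they remain independent given $W$.

Using fresh randomness, draw $\Theta^{(1)},\dots,\Theta^{(J)}$ independently from the conditional law of $\Theta$ given $W$. By the independence just noted, replacing $\Theta$ by any one $\Theta^{(i)}$ preserves the joint law of $(\Theta,W,G_{\ge j},V_{\ge j})$. Let $w_i$ and $\mathsf a^{(i)}$ be the values of $\xi_{j-1}$ and $\mathsf a_j$ computed from $(\Theta^{(i)},W)$.

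As $D_{j-1}<\infty$, the vectors $w_1,\dots,w_J$ are almost surely linearly independent. Apply the Gram--Schmidt process to them, and continue with the coordinate vectors, to obtain an orthonormal basis $u_1,\dots,u_d$. Define
\[
Q_i=\begin{cases}(w_1,\dots,w_J,\mathsf a^{(i)}),&i\le J,\\(w_1,\dots,w_J),&i>J,\end{cases}
\qquad\mathcal V_i=(O,\Pi_j,V_j,Q_i).
\]
Bob's next message, if there is one, depends only on his input and the past transcript. So $W_j$ is a function of $(O,\Pi_j,V_j,\mathsf a_j)$. It follows that
\begin{equation}\label{eq:copy}
D_j\le D\bigl(Gw_i/\|Gw_i\|\bigm|\mathcal V_i\bigr)\qquad\text{for each }i\le J .
\end{equation}

\medskip
\noindent\emph{Step 2: the score of $\mathcal V_i$.}
The variable $\mathcal V_i$ is a function of $(U_j,V_j)$ and of randomness independent of link $j$. It is thus the output of a Markov kernel that acts on $(U_j,V_j)$ and does not involve $G$.

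Take as a reference the law under which the rows of $(U_j,V_j)$ are independent $\mathcal N(0,2I)$ vectors. For $\|G\|<9$, the likelihood ratio of $(U_j,V_j)$ with respect to this law is positive. It and each of its derivatives in $G$ are uniformly bounded. The likelihood ratio $\mathcal L_i(G,\mathcal V_i)$ of $\mathcal V_i$ is its conditional expectation given $\mathcal V_i$ under the reference law. So $\mathcal L_i$ is positive and smooth in $G$. Its score $\dot\ell_i=\nabla_G\log\mathcal L_i$ is the conditional mean, given $(G,\mathcal V_i)$, of the score of $(U_j,V_j)$.

Write $\Omega=\Omega(G)$. Since $\Omega\succeq I/2$, we may construct link $j$ as
\[
(U_j,V_j)=Z+(U',V')/\sqrt2 .
\]
Here the rows of $Z$ are independent $\mathcal N(0,\Omega-I/2)$ vectors given $G$, and $U',V'$ are independent standard normal matrices, independent of $(G,Z)$ and of the other inputs. Let $x$ be a row of $(U_j,V_j)$ and $x'$ the corresponding row of $(U',V')$. Given $(G,x)$, the vector $x'$ is $\mathcal N(\Omega^{-1}x/\sqrt2,\,I-\Omega^{-1}/2)$. Thus
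\[
\E(x'x'^\T\mid G,x)=I+\tfrac12(\Omega^{-1}xx^\T\Omega^{-1}-\Omega^{-1}).
\]
The score of $x$ with respect to $G$ is $r$ times the upper right block of $\Omega^{-1}xx^\T\Omega^{-1}-\Omega^{-1}$. Summing over rows, the score of $(U_j,V_j)$ is $2r\,\E(U'^\T V'\mid G,U_j,V_j)$. Given $(U_j,V_j)$, the variable $\mathcal V_i$ is independent of $(G,U',V')$. Therefore
\begin{equation}\label{eq:score}
\dot\ell_i=2r\,\E(U'^\T V'\mid G,\mathcal V_i).
\end{equation}

\medskip
\noindent\emph{Step 3: a direction with little information.}
Let $F=(G,Z,O,\Pi_j)$. Given $(G,Z,O)$, the variables $(U',\Theta)$ and $V'$ are independent, and they determine Alice's and Bob's inputs respectively. By the rectangle property, $U'$ and $V'$ are independent given $F$. The variables $Q_1,\dots,Q_d$ are generated from $W$ and fresh randomness, and $W$ is a function of $(F,U')$. Hence $V'$ is independent of $(U',Q_1,\dots,Q_d)$ given $F$, as Lemma~\ref{lem:basis} requires.

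Each of $U',V'$ is independent of $(G,Z,O)$. With $\mathrm H$ denoting Shannon entropy, both $I(U';F)$ and $I(V';F)$ are therefore at most $\mathrm H(\Pi_j)\le\Lambda$. Comparison with the product law $\omega^{\otimes J}$ gives
\[
I(U';w_1,\dots,w_J\mid F)\le\E\,\KL\bigl(P_{w_1,\dots,w_J\mid F,U'}\|\omega^{\otimes J}\bigr)=JD_{j-1}.
\]
For $i\le J$, the pair $(\Pi_j,\mathsf a^{(i)})$ has the law of a prefix of the transcript, so $\mathrm H(\Pi_j)+\mathrm H(\mathsf a^{(i)}\mid\Pi_j)\le\Lambda$. By the chain rule, $I(U';F,Q_i)\le\Lambda+JD_{j-1}$ for every $i\le d$.

The pair $(G,\mathcal V_i)$ determines $u_i$ and is a function of $(F,Q_i,V')$. By \eqref{eq:score}, Jensen's inequality and Lemma~\ref{lem:basis},
\[
\sum_{i=1}^d\E\|\dot\ell_iu_i\|^2\le8r^2d\,(2\Lambda+JD_{j-1}).
\]
We may therefore fix a nonrandom index $i\le J$ with
\begin{equation}\label{eq:good}
\E\|\dot\ell_iu_i\|^2\le8r^2d\,(2\Lambda/J+D_{j-1}).
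\end{equation}

\medskip
\noindent\emph{Step 4: the conditional law of $Gw_i$.}
Put $g=Gu_i$, $G_\perp=G(I-u_iu_i^\T)$ and $\mathcal H=(\mathcal V_i,G_\perp)$. Given $\mathcal V_i$, the vector $u_i$ is fixed and $G$ has law proportional to $\chi^2\mathcal L_i\,\phi$. For a fixed unit vector $u$, the components $Gu\sim\gamma$ and $G(I-uu^\T)$ are independent under $\phi$. So, given $\mathcal H$, the density of $g$ with respect to $\gamma$ is proportional to $\chi^2\mathcal L_i$ evaluated at $G_\perp+gu_i^\T$. Its square root is smooth with compact support, and the gradient of its logarithm is $(\nabla\log\chi^2+\dot\ell_i)u_i$. By (F4), \eqref{eq:prior} and \eqref{eq:good},
\begin{equation}\label{eq:kl}
\E\,\KL(P_{g\mid\mathcal H}\|\gamma)\le\frac{8+\E\|\dot\ell_iu_i\|^2}d\le1+\frac{16r^2\Lambda}J+D_{j-1}.
\end{equation}

Let $t=u_i^\T w_i\in(0,1]$, which is the distance from $w_i$ to the span of $w_1,\dots,w_{i-1}$. Since $D(w_i\mid W,w_1,\dots,w_{i-1})=D_{j-1}$, Lemma~\ref{lem:dist} gives
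\begin{equation}\label{eq:t}
d\,\E\log(1/t)\le2D_{j-1}+3J .
\end{equation}
We have $Gw_i=tg+b$ with $b=G_\perp w_i$. Both $t$ and $b$ are determined by $\mathcal H$, and $\|b\|^2\le64(1-t^2)\le128\log(1/t)$.

The map $x\mapsto x/\|x\|$ sends $\gamma$ to $\omega$. Combining \eqref{eq:copy}, data processing, Lemma~\ref{lem:affine}, \eqref{eq:kl} and \eqref{eq:t}, we obtain
\begin{align*}
D_j\le\E\,\KL(P_{Gw_i\mid\mathcal H}\|\gamma)
&\le2\,\E\,\KL(P_{g\mid\mathcal H}\|\gamma)+129\,d\,\E\log(1/t)\\
&\le2+32r^2\Lambda/J+260D_{j-1}+387J .
\end{align*}
This implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Take $J=\lfloor r\sqrt\Lambda\rfloor+1$, so that $J\le d/8$ and $r^2\Lambda/J\le J$. Lemma~\ref{lem:round} gives $D_j+3J\le400(D_{j-1}+3J)$. Hence $D_k\le3J\cdot400^k\le d/8$.

The estimator $\hat v$ is a function of $W_k$. Let $t$ be the distance from $\xi_k$ to the span of $\hat v$, so that $\|\hat v-v_k\|\ge t\|v_k\|$. Lemma~\ref{lem:dist}, for a subspace of dimension at most one, gives $\E\log(1/t)\le(2D_k+3)/d\le1/2$.

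For a fixed unit vector $x$, \eqref{eq:prior} gives $\int\|Gx\|^{-2}d\pi\le2d/(d-2)\le3$. As $G_j$ is independent of $v_{j-1}$, we get $\E\|v_k\|^{-2}\le3^k$. Two uses of Jensen's inequality yield
\[
\E\|\hat v-v_k\|^2\ge\exp\bigl(\E\log\|v_k\|^2+2\E\log t\bigr)\ge3^{-k}e^{-1}\ge9^{-k}.\qedhere
\]
\end{proof}

\subsection{Embedding the chain in a regression}\label{app:reduce}

Consider a $(k,B)$-protocol with worst-case risk $\mathcal R$ over $\mathcal P_p$. Set
\[
d=\Bigl\lfloor\frac p{2k+2}\Bigr\rfloor,\qquad\Lambda=20k^2(B+d),\qquad
r=\min\Bigl\{\frac1{16},\frac d{48\cdot400^k\sqrt\Lambda}\Bigr\}.
\]
If $p\ge C^k$ with $C$ large, then $d\ge p/(8k)$ and $d\ge48\cdot400^k$. So the hypothesis of Proposition~\ref{prop:chain} holds. Since $d^2/(B+d)\ge\frac12\min(d^2/B,d)$, we also have, for $C$ large,
\begin{equation}\label{eq:r}
r^2\ge\frac1{256}\min\Bigl\{1,\frac{p^2}{C^kB}\Bigr\}.
\end{equation}

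\medskip
\noindent\emph{Simulating regression data.}
Fix $\theta\in[1/2,1]$. Using shared randomness, the learners draw a standard normal vector $y\in\R^n$ and standard normal $n\times d$ matrices $Z_1,\dots,Z_k$. Put $U_0=yv_0^\T$ and $Z_{k+1}=0$. Alice and Bob form the blocks
\[
\mathbf X^{(\A)}_j=\tfrac12(U_j+Z_{j+1})+E_j\quad(0\le j\le k),\qquad
\mathbf X^{(\B)}_j=\tfrac{\sqrt\theta}5(V_j+Z_j)+E'_j\quad(1\le j\le k).
\]
Here $E_j$ and $E'_j$ are independent centered Gaussian noise matrices with independent rows, scaled so that each block has identity row covariance. Only the covariance of $E_0$ involves a parameter. It equals $\frac34I-\frac14v_0v_0^\T$, and Alice knows $v_0$. Each learner appends independent standard normal columns to reach dimension $p/2$. These columns have zero coefficients, and we omit them from the formulas.

Given $(v_0,G_1,\dots,G_k)$, the rows of the resulting data are independent copies of a centered Gaussian vector with $\mathrm{Var}(Y)=1$ and
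\[
\Sigma_X=\begin{pmatrix}I&\sqrt\theta\,\Psi/10\\\sqrt\theta\,\Psi^\T/10&I\end{pmatrix},\qquad
\Cov(X,Y)=(v_0^\T/2,0,\dots,0)^\T .
\]
The block rows of $\Psi$ are indexed by $0,\dots,k$ and its block columns by $1,\dots,k$. Its only nonzero blocks are $\Psi_{j-1,j}=I$ and $\Psi_{j,j}=rG_j$. Since $\|\Psi\|\le3/2$, the eigenvalues of $\Sigma_X$ lie in $[0.85,1.15]$. Also $\|\beta_*\|\le0.5/0.85$ and $1\ge\sigma^2\ge1-0.25/0.85$. This law therefore belongs to $\mathcal P_p$.

\medskip
\noindent\emph{Recovering the product.}
Let $\beta_k(\theta)$ be the coefficient vector of Alice's block $k$. Block inversion and the Neumann series give
\[
\beta_k(\theta)=\tfrac12\sum_{l\ge0}(\theta/100)^l\,[(\Psi\Psi^\T)^l]_{k,0}\,v_0 .
\]
The matrix $\Psi\Psi^\T$ is block tridiagonal. Its $(j,j-1)$ block is $rG_j$, of norm at most $8r\le1/2$, and its diagonal blocks have norm at most $5/4$. So the $(k,0)$ block of its $l$th power vanishes for $l<k$, and equals $r^kG_k\cdots G_1$ for $l=k$. The $(k,0)$ block of its $(k+l)$th power is a sum of at most $3^{k+l}$ products, each with at least $k$ off-diagonal factors. Its norm is thus at most $(24r)^k4^l$. Consequently
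\[
f(\theta):=2\Bigl(\frac{100}{\theta r}\Bigr)^k\beta_k(\theta)=v_k+\sum_{l\ge1}\theta^lf_l,\qquad\|f_l\|\le24^k25^{-l},
\]
where the vectors $f_l$ do not depend on $\theta$.

We remove the higher terms by Richardson extrapolation to $\theta=0$. Let $L=10k$ and $\theta_a=(L+a)/(2L)$ for $1\le a\le L$. The Lagrange weights $\lambda_a=\prod_{a'\ne a}\theta_{a'}/(\theta_{a'}-\theta_a)$ satisfy $\sum_a\lambda_a=1$ and $\sum_a\lambda_a\theta_a^l=0$ for $1\le l<L$. Moreover,
\[
\sum_a|\lambda_a|\le\sum_a\frac{(2L)^{L-1}}{(a-1)!\,(L-a)!}=\frac{(4L)^{L-1}}{(L-1)!}\le(4e)^L\le11^L .
\]
It follows that
\begin{equation}\label{eq:extra}
\Bigl\|\sum_a\lambda_af(\theta_a)-v_k\Bigr\|\le11^L24^k\sum_{l\ge L}25^{-l}\le2\cdot24^k2^{-L}\le\tfrac14\,3^{-k}.
\end{equation}

\medskip
\noindent\emph{A protocol for the chain.}
The learners run the regression protocol in parallel on the $L$ simulated datasets with $\theta=\theta_1,\dots,\theta_L$. After Bob's $k$th message, Alice can compute her estimates of all the $\beta_k(\theta_a)$. She substitutes them into $\sum_a\lambda_af(\theta_a)$ and projects the result onto the ball of radius $8^k$, which contains $v_k$. She then rounds to a $(3^{-k}/4)$-net of this ball, and sends the net point $\hat v$ in place of her last message.

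The net has at most $(1+8\cdot24^k)^d\le e^{6kd}$ points. The transcript therefore takes at most $2^{2kLB}e^{6kd}\le e^\Lambda$ values. By \eqref{eq:extra} and Minkowski's inequality,
\[
\bigl(\E\|\hat v-v_k\|^2\bigr)^{1/2}\le2\cdot11^{10k}(200/r)^k\sqrt{\mathcal R}+\tfrac12\,3^{-k}.
\]
All the auxiliary randomness can be generated from seeds independent of the chain. We may fix the seeds so that the last inequality still holds, and the protocol is then deterministic. By Proposition~\ref{prop:chain}, the left side is at least $3^{-k}$. Hence $\mathcal R\ge(cr^2)^k$ for an absolute constant $c>0$. Together with \eqref{eq:r}, this proves Theorem~\ref{thm:lower} after enlarging $C$. \qed

\section{Proofs of Proposition~\ref{prop:bits} and Corollary~\ref{cor:rounds}}\label{app:bits}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
For large $n$, every message has at most $2n$ numbers, each taking at most $2n^4+1$ values. This gives the bound on the message length.

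By (F1), outside an event of probability $O(e^{-p})$, we have $\|\hat\Sigma-\Sigma_X\|\le C\sqrt{p/n}$ and $\sum_iy_i^2\le5n$. In particular, $\|\ob\|\le C$, and both design matrices have norm at most $C\sqrt n$.

Suppose $\alpha<1/2$. For unit vectors $u,v$, the bilinear form of the upper right block of $H-\Sigma_X$, before rounding, is
\[
\frac1s\sum_l\sum_{i\in I_l}v_l\Bigl[(u^\T x_i^{(\A)})x_{il}^{(\B)}-\E\bigl\{(u^\T x_i^{(\A)})x_{il}^{(\B)}\bigr\}\Bigr].
\]
The bracketed terms are independent with bounded sub-exponential norms. Their weights have Euclidean norm $s^{-1/2}$ and maximum norm at most $1/s$. By (F1), this block has norm at most $C\sqrt{p/s}$ outside another event of probability $O(e^{-p})$. Rounding changes $H$ by $O(n^{-2})$ in norm. Hence
\begin{equation}\label{eq:H}
\|H^{-1}\|\le3,\qquad\|I-H^{-1}\hat\Sigma\|\le q\le2/3 .
\end{equation}
For $\alpha\ge1/2$, \eqref{eq:H} holds because $H=I$ and $\|I-\hat\Sigma\|\le1/2+o(1)$.

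Now $\nabla M_n(\beta)=\hat\Sigma(\beta-\ob)$. As long as the iterates are bounded, all transmitted numbers are $O(\sqrt n)$, so clipping has no effect. Rounding the fitted values, gradient blocks and iterates perturbs \eqref{eq:ls} by $O(n^{-2})$ in norm. Thus
\[
\|\hb^{(j)}-\ob\|\le q\|\hb^{(j-1)}-\ob\|+O(n^{-2}).
\]
By induction the iterates stay bounded, and $\|\hb^{(k)}-\ob\|\le C(q^k+n^{-2})$ before the final projection. That projection does not increase the distance to $\beta_*$, and it keeps the loss bounded on the exceptional events. Since $e^{-p}=o(n^{-4})$, Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
For (1), Theorem~\ref{thm:lower}, Proposition~\ref{prop:bits} and \eqref{eq:oracle} give, for fixed $k$,
\[
(p^2/n)^k(\log n)^{-O(1)}\le\mathcal R_k\le O\{p/n+(p^2/n)^k\}.
\]
The ratio of $(p^2/n)^k$ to $p/n$ is of order $n^{(1-\alpha)-k(1-2\alpha)}$. If this exponent is positive, then $\mathcal R_k/(p/n)\to\infty$, and the two bounds agree up to powers of $\log n$. If it is zero or negative, then $\mathcal R_k=O(p/n)$. If it is negative, Proposition~\ref{prop:bits} also gives oracle efficiency.

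For (2) and (3), $(2/3)^k\le1/n$ when $k\ge3\log n$, so Proposition~\ref{prop:bits} gives oracle efficiency. For the lower bounds, let $C$ be the constant of Theorem~\ref{thm:lower}. If $\alpha>1/2$ and $c$ is small, then $k\le c\log n$ implies $C^k\le\min(p,\,p^2/B,\,\sqrt{n/p})$ for large $n$. Theorem~\ref{thm:lower} then gives $\mathcal R_k\ge\sqrt{p/n}$. If $\alpha=1/2$ and $k\le c\sqrt{\log n}$ with $c$ small, it gives $\mathcal R_k\ge C^{-k-k^2}(\log n)^{-O(k)}\ge n^{-1/4}$ for large $n$. In both cases $\mathcal R_k/(p/n)\to\infty$.
\end{proof}

\end{document}
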